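# On the Maximum Number of Spurious Memories in the Hopfield Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let $n$ be a power of 2, and let $S(n,s)$ be the largest number of stable states that the outer-product method can create from $s<n$ orthogonal vectors of length $n$. We prove that $S(n,s)=(n/s)^{(1+o(1))s}$ when $n/s\to\infty$ and $\log n=o(s)$, and we determine $S(n,s)$ within a factor $2^{O(s)}$ when $n\le s2^{\sqrt s}$. In these ranges orthogonal vectors meet the classical hyperplane-counting bound. Without any upper restriction on $n$, we obtain at least $0.651$ times the exponent of that bound as $s$ and $n/s$ tend to infinity.**

## I. Introduction

A Hopfield network [6] of order $n$ has $n$ neurons, a symmetric $n\times n$ weight matrix $W$, and states $V=(v_1,\dots,v_n)\in\{1,-1\}^n$. All thresholds in this paper are zero. Updating neuron $i$ replaces $v_i$ by $\operatorname{sgn}((WV)_i)$, where $\operatorname{sgn}(0)=1$. A state that no update changes is *stable*.

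To store vectors $V_1,\dots,V_s\in\{1,-1\}^n$, the outer-product method sets
$$W=\sum_{k=1}^s\left(V_kV_k^T-I_n\right).$$
When the vectors are orthogonal and $s<n$, each of them is stable. The remaining stable states are the *spurious memories*. How many can there be? We write $S(n,s)$ for the maximum number of stable states over all sets of $s$ orthogonal vectors, so that the answer is $S(n,s)-s$.

Bruck and Roychowdhury [2] showed that this number can be exponential in $s$. They found $(3^s+1)/2$ stable states for $s$ odd and $n=2^s$, and $2^s$ stable states when $s<n$ are both powers of 2. They also treated values of $s$ close to $n$. In the other direction, the classical count of the regions cut out by hyperplanes [3] gives $S(n,s)\le(en/s)^s$.

Our main contribution is to show that the upper bound is essentially attained unless $n$ is exponential in $s$. Let $n$ be a power of 2, let $1\le s<n$, and put
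$$L=\log (n/s),$$
with logarithms to base 2. The results cover three ranges.

1. If $L\le\sqrt s$, then $\left(2^{-12}n/s\right)^s\le S(n,s)\le(en/s)^s$.
2. If $L\to\infty$ and $L=o(s)$, then $\log S(n,s)=(1+o(1))\,sL$.
3. If $L\to\infty$ and $s\to\infty$, with no further restriction, then
$$\log(\pi/2)-o(1)\le\frac{\log S(n,s)}{s\min(L,s)}\le1+o(1),\qquad \log(\pi/2)=0.651\ldots$$

The closest other work concerns random vectors. Gardner [4] calculated the expected number of stable states for $s$ proportional to $n$. For small $s/n$ her formula gives $(n/s)^{(1/2+o(1))s}$, about the square root of the worst case found here. Amit, Gutfreund and Sompolinsky [1] studied stable mixtures of stored vectors, and Gayrard [5] rigorously constructed a large family of them. Her mixtures are indexed by signed ordered partitions, so they number at most $2^{O(s\log s)}$. Weights that decrease by factors of 2 occur in her family, and they are central here as well. With no restriction on rank, Spink [7] proved that a quadratic function on the $n$-cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima.

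Section II contains the constructions, which begin by combining the two sets of vectors used in Theorems 1 and 2 of [2]. Section III discusses consequences and what remains open. Two counting estimates that do not involve networks are proved in the Appendix.

## II. Combinatorial Results

Let $X$ be the $n\times s$ matrix whose columns are the stored vectors, and let $x_1,\dots,x_n$ be its rows. The *overlap* of a state $V$ is $m=X^TV$. Since $(WV)_i=\langle x_i,m\rangle-sv_i$, the state is stable whenever
$$v_i\langle x_i,m\rangle>s\quad\text{for all } i.\tag{1}$$
Conversely, every stable state satisfies (1) with $\ge$ in place of $>$.

We call a $\pm1$ matrix with orthogonal columns a *design*. Rows are always counted with multiplicity. The Sylvester matrix $H_D$, for $D$ a power of 2, is the $D\times D$ design defined in the Appendix.

We first record the standard upper bound.

*Lemma 1:* Any $s\le n$ stored vectors, orthogonal or not, give at most $\left(e\min(n,2^s)/s\right)^s$ stable states.

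*Proof:* The overlap $m$ of a stable state $V$ lies on none of the hyperplanes $x_i^\perp$, and $V=\operatorname{sgn}(Xm)$. Thus $V$ is determined by the region that contains $m$. There are at most $r=\min(n,2^s)$ distinct hyperplanes. It is known [3] that $r$ hyperplanes through the origin of $\mathbb R^s$ form at most $2\sum_{i<s}\binom{r-1}{i}$ regions. This is at most $\sum_{i\le s}\binom ri\le(er/s)^s$. □

For the lower bounds we use groups of neurons that round a real number to the nearest even integer. Fix an integer $a\ge1$ and put
$$u=(1,2,4,\dots,2^{a-1}).$$
As $b$ runs through $\{1,-1\}^a$, the number $\langle u,b\rangle$ takes each odd value in $(-2^a,2^a)$ once. Let $\psi$ be the function of period 2 with $\psi(t)=t$ for $|t|<1$ and $\psi(1)=0$.

*Lemma 2:* Suppose that $|t|\le2^a$ and that $t$ is not an odd integer. Then
$$\sum_b\operatorname{sgn}(t+\langle u,b\rangle)=t-\psi(t).$$
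Moreover, for $1\le k\le a$, the number
$$\chi_k(t)=\sum_b b_k\operatorname{sgn}(t+\langle u,b\rangle)$$
is an even integer in $[0,2^k]$.

*Proof:* The first sum vanishes for $|t|<1$ and increases by 2 whenever $t$ passes an odd integer in $(-2^a,2^a)$. The same is true of $t-\psi(t)$.

For the second sum, pair the vectors $b$ that differ only in coordinate $k$. The two values of $\langle u,b\rangle$ in a pair differ by $2^k$. The pair contributes 2 if $-t$ lies between these values, and 0 otherwise. In the former case the smaller value is one of the $2^{k-1}$ odd integers in $(-t-2^k,-t)$. Hence at most $2^{k-1}$ pairs contribute. □

All three theorems use the following *core*. Take a $K\times p$ design $Y$. Let $X$ have a row $(y,b)$ for every row $y$ of $Y$ and every $b\in\{1,-1\}^a$. Then $X$ is an $N\times q$ design, where
$$N=2^aK,\qquad q=p+a.$$
Call $w\in\mathbb R^p$ *admissible* if each of the numbers $t_y=\langle y,w\rangle$ satisfies the hypothesis of Lemma 2. For admissible $w$, define a state and an intended overlap by
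$$U_w(y,b)=\operatorname{sgn}(t_y+\langle u,b\rangle),\qquad m_w=K\,(w,u).$$
These satisfy
$$U_w(y,b)\,\langle(y,b),m_w\rangle=K\,|t_y+\langle u,b\rangle|.\tag{2}$$

The *defect* of $w$ is the difference $h(w)=m_w-X^TU_w$ between the intended and the actual overlap. Split it as $(h',h'')\in\mathbb R^p\times\mathbb Z^a$. Lemma 2 and the identity $Y^TY=KI$ give
$$h'=\sum_y\psi(t_y)\,y,\qquad h''_k=K2^{k-1}-\sum_y\chi_k(t_y).\tag{3}$$
In particular $|h''_k|\le K2^{k-1}$, and $h''_k$ has at most $K2^{k-1}+1\le K2^k$ possible values. Therefore
$$\|h''\|_1<N,\quad\text{and } h'' \text{ has at most } K^a2^{a(a+1)/2}\text{ possible values.}\tag{4}$$

Our first result is an explicit example in which the defect vanishes for many $w$. With $D=16$ and $a=4$, it gives 20 orthogonal vectors of length 512 that create at least $16!>2\cdot10^{13}$ stable states.

*Theorem 1:* Let $D$ be a power of 2, let $1\le a\le\log D$, and put $s=D+a$ and $n=2^{a+1}D$. Form the core with $Y=H_D$ and take every row twice. The columns of the resulting $n\times s$ design give at least
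$$\frac{D!}{\big((D/2^a)!\big)^{2^a}}\ \ge\ \left(\frac{n}{2eD}\right)^D$$
stable states.

*Proof:* We choose the numbers $t_y$ to be equidistributed. Let $E$ be the set of the $2^a$ even integers in $(-2^a,2^a]$. Consider the lists $(t_y)$ that contain each element of $E$ exactly $D/2^a$ times. Their number is the multinomial coefficient above. Since $H_D$ is invertible, each list comes from a unique $w$.

For such a $w$, (3) gives $h'=0$. For every odd $z$ with $|z|<2^a$ we have $\sum_{t\in E}\operatorname{sgn}(t+z)=z+1$. Hence
$$\sum_{t\in E}\chi_k(t)=\sum_bb_k(\langle u,b\rangle+1)=2^a2^{k-1},$$
and so $h''=0$ too. Thus $X^TU_w=m_w$, which also shows that the states $U_w$ are distinct.

Doubling the rows doubles the overlap. By (2), the left side of (1) is then at least $2D>s$. The stated inequality follows from $D!\ge(D/e)^D$ and $j!\le j^j$. □

This example needs $2^a\le D$, so it stops when $n$ is of order $s^2$. To go further, we let the defect be nonzero and keep all the $w$ that share one value of it. The next lemma cancels this common defect while preserving orthogonality. It costs 12 additional stored vectors and a factor of 32 in the order.

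*Lemma 3:* Let $s=q+12$, let $D\ge s$ be a power of 2, and let $H$ consist of the first $q$ columns of $H_D$. Let $X$ be an $N\times q$ design with $D\mid N$. Suppose that $h\in\mathbb Z^q$ has support $J$ and that
$$2\|h\|_1+D|J|\le3N.\tag{5}$$
Let $\mathcal U\subseteq\{1,-1\}^N$ be such that, for each $U\in\mathcal U$, the vector $m=X^TU+h$ satisfies:

a) $U_i\langle x_i,m\rangle\ge D$ for every row $x_i$ of $X$;

b) $|\langle x,m\rangle|\le2N-D$ for every $x\in\{1,-1\}^q$ that agrees outside $J$ with a row of $H$ or of $-H$.

Then, for every positive multiple $n$ of $32N$, some $n\times s$ design has at least $|\mathcal U|$ states satisfying (1).

*Proof:* We add neurons that supply the missing overlap $h$. The 12 new columns will hold these neurons at the value 1 and will exert no net influence on the original neurons.

*Step 1: Designs with prescribed row sums.* Stack $H$ on $-H$. This is a $2D\times q$ design whose rows sum to zero. Given $k\in J$ and an integer $c$ with $|c|\le D/2$, choose $\eta\in\{1,-1\}^D$ with sum $2c$, and replace column $k$ by two copies of $\eta$. The new column is orthogonal to the others, so the block is still a design. Its rows now sum to $4c$ times the $k$th unit vector.

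We can therefore obtain the total $4h$ with $\sum_{k\in J}\lceil2|h_k|/D\rceil$ blocks. By (5), this number is at most $3N/D$. Add unaltered blocks until there are exactly $3N/D$, and divide them into three equal groups. This gives $2N\times q$ designs $A_1,A_2,A_3$ whose rows together sum to $4h$. Condition b) applies to each of their rows.

*Step 2: The enlarged design.* Let $\alpha_0,\dots,\alpha_3$ be the rows of $H_4$. Put
$$\beta_0=(1,1,1),\quad\beta_1=(-1,1,1),\quad\beta_2=(1,-1,1),\quad\beta_3=(1,1,-1),$$
and let $\varepsilon_0=-1$ and $\varepsilon_1=\varepsilon_2=\varepsilon_3=1$. Then
$$\sum_j\beta_j\beta_j^T=4I_3,\qquad\sum_j\varepsilon_j\beta_j=0,\qquad\sum_j\beta_j=2\beta_0,\qquad\langle\beta_j,\beta_0\rangle\ge1.$$
The Kronecker products $g_{lj}=\alpha_l\otimes\beta_j\in\{1,-1\}^{12}$ satisfy $\sum_{l,j}g_{lj}g_{lj}^T=16I_{12}$. Let $Z$ have the following rows, for $j=0,1,2,3$:

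- *core rows* $(g_{0j},x_i)$ and $(-g_{0j},x_i)$, for every row $x_i$ of $X$;
- *added rows* $(g_{lj},\varepsilon_jx)$, for $l=1,2,3$ and every row $x$ of $A_l$.

There are $8N$ core rows and $24N$ added rows.

Up to sign, each $g_{lj}$ occurs $2N$ times, so the first diagonal block of $Z^TZ$ is $32NI_{12}$. The second diagonal block is $8X^TX+4\sum_lA_l^TA_l=32NI_q$. In the off-diagonal block, the core rows cancel in pairs, and the added rows cancel because $\sum_j\varepsilon_j\beta_j=0$. Hence $Z$ is a design.

*Step 3: Stability.* Given $U\in\mathcal U$, assign $U_i$ to the eight core rows built from $x_i$, and assign 1 to every added row. Distinct $U$ give distinct states. Since $\sum_j\varepsilon_j=2$, the last $q$ coordinates of the overlap are
$$8X^TU+2\cdot4h=8m.$$
In the first 12 coordinates the core rows cancel, leaving
$$\gamma=4N(\alpha_1+\alpha_2+\alpha_3)\otimes\beta_0.$$
We have $\langle g_{0j},\gamma\rangle=0$, while $\langle g_{lj},\gamma\rangle\ge16N$ for $l\ge1$.

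At a core row, the left side of (1) is therefore $8U_i\langle x_i,m\rangle\ge8D$, by a). At an added row it is at least $16N-8(2N-D)=8D$, by b). Since $8D>s$, the state satisfies (1). Finally, repeating every row $n/(32N)$ times preserves both orthogonality and (1). □

We can now prove the main result.

*Theorem 2:* Let $n$ be a power of 2, let $1\le s<n$, and put $L=\log(n/s)$. Then
$$s(L-9)-\tfrac32L^2-L\log s\ \le\ \log S(n,s)\ \le\ s(L+\log e).$$

*Proof:* The upper bound follows from Lemma 1. For the lower bound, we make $h'$ vanish and apply the pigeonhole principle to the few coordinates of $h''$.

Let $D$ be the power of 2 with $s\le D<2s$. Define integers $a$ and $p$ by
$$n=32\cdot2^aD,\qquad p=s-12-a.$$
Then $L-6<a\le L-5$. Since $S(n,s)\ge1$, we may assume that the claimed lower bound is positive. This forces $L>9$, and so $a\ge4$. It also forces $p\ge1$, since otherwise $s\le L+7$ and $s(L-9)\le L^2$.

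Form the core with $Y$ equal to the first $p$ columns of $H_D$. Thus $K=D$ and $n=32N$. By Lemma 4 of the Appendix, there are at least $2^{(a-3)p}$ vectors $w$ for which every $t_y$ is an even integer in $[-2^a,2^a]$. These vectors are admissible, and they have $h'=0$ by (3). By (4), at least
$$2^{(a-3)p}\,D^{-a}\,2^{-a(a+1)/2}\tag{6}$$
of them have the same defect $h=(0,h'')$. Let $\mathcal U$ be the set of their states $U_w$. These states are distinct, because $m_w=X^TU_w+h$ determines $w$.

We check the hypotheses of Lemma 3. The support $J$ lies in the last $a$ coordinates, so
$$2\|h\|_1+D|J|\le2N+Da\le3N.$$
Condition a) follows from (2), since $t_y+\langle u,b\rangle$ is an odd integer. A vector $x$ as in b) has the form $(\pm y,b)$ with $y$ a row of $Y$. Hence
$$|\langle x,m_w\rangle|\le D\,(2^a+2^a-1)=2N-D.$$

It follows that $S(n,s)$ is at least (6). Using $\log D\le1+\log s$, we obtain
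$$\begin{aligned}\log S(n,s)&\ge(a-3)s-\tfrac32a^2-\tfrac{21}2a+36-a\log s\\&\ge(a-3)s-\tfrac32(a+5)^2-a\log s.\end{aligned}$$
The theorem follows from $L-6<a\le L-5$. □

If $L\le\sqrt s$, then $\frac32L^2+L\log s\le3s$, which gives statement 1 of the Introduction. If $L\to\infty$ and $L=o(s)$, all the error terms are $o(sL)$, which gives statement 2.

When $L$ is comparable to $s$, the term $L^2$ is no longer negligible. We then keep $a$ small and allow $h'$ to be nonzero. The rounding errors in (3) cancel so well that $h'$ still has relatively few likely values.

*Theorem 3:* There is an absolute constant $C$ such that, for $n$ a power of 2 and $2\le s<n$,
$$\log S(n,s)\ge\log(\pi/2)\,s\min(L,s)-Cs\log s.$$

*Proof:* This time we apply the pigeonhole principle to the whole defect. Let $D$ be the power of 2 with $s\le D<2s$, and put
$$2^a=4D,\qquad p=s-12-a,\qquad r=\min\left(p,\ \log\frac n{128D^2}\right).$$
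Then
$$p\ge s-\log s-15,\qquad r\ge\min(L,s)-\log s-15.\tag{7}$$
If $r\le0$, the assertion is trivial for large $C$. Assume that $r\ge1$.

Let $Y$ have the rows $(c,y')$, where $c$ runs through $\{1,-1\}^r$ and $y'$ runs through the $D$ rows of $H_D$, cut to their first $p-r$ entries. This is a design with $K=2^rD$ rows. Its core has $N=4DK$ rows, and $32N$ divides $n$.

Choose $\omega$ uniformly among the integer points of $(-2^r,2^r]^p$, and put $w=2^{-r}\omega$. Then $\|w\|_1\le p\le2^a$. With probability $1/2$ the coordinate sum of $\omega$ is odd. In that case each $t_y$ is an odd multiple of $2^{-r}$, and so has distance at least $2^{-r}$ from every integer. In particular $w$ is admissible. Its defect is an integer vector, because $Kw=D\omega$.

Put $B=16s^2K(2/\pi)^r$, and note that $B\ge1$. By Lemma 5 of the Appendix and Markov's inequality, $\|\sum_y\psi(t_y)y\|_1$ exceeds $B$ with probability at most $1/4$. Thus at least $\frac14 2^{(r+1)p}$ vectors $\omega$ have odd sum and $\|h'\|_1\le B$. For these, $h'$ has at most $(3B)^p$ values. Since
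$$\frac{2^{r+1}}{3B}=\frac{(\pi/2)^r}{24s^2D}\ge\frac{(\pi/2)^r}{48s^3},$$
it follows from (4) that at least
$$\frac14\left(\frac{(\pi/2)^r}{48s^3}\right)^pK^{-a}\,2^{-a(a+1)/2}\tag{8}$$
of them have the same defect $h$. Their states $U_w$ are distinct, as before.

We again check the hypotheses of Lemma 3. Since $|\psi|\le1$, we have $\|h'\|_1\le pK\le N/4$. Also $D|J|\le D^2\le N/4$. Together with (4), these bounds give (5). The right side of (2) is at least $K2^{-r}=D$, which gives a). Every $x\in\{1,-1\}^q$ satisfies
$$|\langle x,m_w\rangle|\le K(p+2^a-1)\le2N-D,$$
which gives b).

Hence $S(n,s)$ is at least (8). Since $a=O(\log s)$ and $\log K=O(s)$, the logarithm of (8) is $pr\log(\pi/2)-O(s\log s)$. Now apply (7). □

The lower bound in statement 3 of the Introduction follows from Theorem 2 when $L\le\sqrt s$ and from Theorem 3 when $L>\sqrt s$. The upper bound follows from Lemma 1.

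## III. Conclusion

For $n$ a power of 2 with $n/s\to\infty$ and $\log n=o(s)$, the largest number of spurious memories created by $s$ orthogonal vectors is $(n/s)^{(1+o(1))s}$. We close with three comments.

*1) Orthogonality:* Lemma 1 holds for arbitrary stored vectors. In the range just stated, requiring the vectors to be orthogonal therefore does not lower the leading term of the worst-case exponent.

*2) Attraction:* The spurious memories can be made to correct errors. Take a state $V$ satisfying (1), and repeat every neuron $k\ge2\rho+1$ times. In the new network $v_i(WV)_i>(k-1)s\ge2\rho s$, while changing $\rho$ neurons alters $(WV)_i$ by at most $2\rho s$. Hence $V$ attracts every state within Hamming distance $\rho$. If $k$ is a power of 2 and $n/k>s$, the lower bound of Theorem 2 thus holds for such attracting states, with $L=\log(n/(ks))$.

*3) Open cases:* When $L$ is at least a constant multiple of $s$, we have not determined the leading constant of $\log S(n,s)$. For $n\ge2^s$ our bounds are $(0.651\ldots-o(1))s^2$ and $(1+o(1))s^2$. Also, the designs in Theorems 2 and 3 depend on a vector $h$ chosen by the pigeonhole principle. It would be interesting to make them as explicit as those of Theorem 1.

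## Appendix
## Two Counting Estimates

For $D$ a power of 2, the Sylvester matrix has entries $H_D(j,k)=(-1)^{j\cdot k}$ for $0\le j,k<D$. Here $j\cdot k$ is the inner product of the binary expansions of $j$ and $k$. Its columns are orthogonal.

*Lemma 4:* Let $Y$ consist of the first $p$ columns of $H_D$, where $1\le p\le D$, and let $R>0$. There are at least $(R/8)^p$ vectors $w\in\mathbb R^p$ such that every entry of $Yw$ is an even integer in $[-R,R]$.

*Proof:* Write $p=p_1+p_2+\cdots$, where $p_1>p_2>\cdots$ are powers of 2. Divide the columns into consecutive groups of these sizes. Group $i$ starts at $P_i=p_1+\dots+p_{i-1}$, which is a multiple of $p_i$. Thus, for $0\le k<p_i$,
$$H_D(j,P_i+k)=H_D(j,P_i)\,H_{p_i}(j\bmod p_i,\,k).$$
The span of group $i$ therefore consists of all vectors $j\mapsto H_D(j,P_i)f_i(j\bmod p_i)$, with $f_i$ arbitrary.

Let each value of $f_i$ be an even integer of absolute value at most $R2^{-i}$. An interval $[-T,T]$ contains at least $T/2$ even integers, so there are at least $(R2^{-i-1})^{p_i}$ choices of $f_i$. Summing over the groups gives a vector $Yw$ of the required kind. Different choices give different $w$, because the columns are independent. Finally,
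$$\sum_i ip_i=\sum_i(p_i+p_{i+1}+\cdots)\le2p,$$
so the number of choices is at least $R^p2^{-3p}$. □

*Lemma 5:* Let $1\le r\le p$. Let $Y$ be a $K\times p$ matrix whose rows are all pairs $(c,y')$, where $c$ runs through $\{1,-1\}^r$ and $y'$ runs through a fixed list of $\pm1$ vectors. If $\omega$ is uniform among the integer points of $(-2^r,2^r]^p$, then
$$\mathbb E\,\Big\|\sum_y\psi\big(2^{-r}\langle y,\omega\rangle\big)\,y\Big\|_1\le\pi\,p\,r\,K\,(2/\pi)^r.$$

*Proof:* Put $Q=2^{r+1}$. Expand the function $f(j)=\psi(2j/Q)$ on the integers modulo $Q$ as
$$f(j)=\sum_{-Q/2<\nu\le Q/2}\hat f(\nu)\,e^{2\pi i\nu j/Q}.$$
Since $f$ is odd, $\hat f(0)=\hat f(Q/2)=0$. Over one period, $\sum_j|f(j)-f(j-1)|\le4$. Taking Fourier coefficients of this difference gives
$$|1-e^{-2\pi i\nu/Q}|\,|\hat f(\nu)|\le4/Q.$$
The first factor is at least $4|\nu|/Q$. Hence $|\hat f(\nu)|\le1/|\nu|$ for $\nu\ne0$, and
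$$\sum_\nu|\hat f(\nu)|\le2\sum_{\nu=1}^{2^r-1}\frac1\nu\le2r.$$

Fix a coordinate $k\le p$ and a frequency $\nu$ with $0<|\nu|<Q/2$. The sum over $c$ factors, and so
$$\Big|\sum_yy_k\,e^{2\pi i\nu\langle y,\omega\rangle/Q}\Big|\le K\prod_{l\le r,\ l\ne k}|\cos(2\pi\nu\omega_l/Q)|.$$
The product has at least $r-1$ factors, and they are independent. Modulo 1, each $\nu\omega_l/Q$ is uniform on the multiples of $1/d$, where $d=Q/\gcd(\nu,Q)$ is a power of 2 and $d\ge4$. Each factor therefore has mean
$$\frac1d\sum_{j=0}^{d-1}\Big|\cos\frac{2\pi j}d\Big|=\frac2d\sum_{j=0}^{d/2-1}\sin\frac{2\pi j}d=\frac2d\cot\frac\pi d\le\frac2\pi.$$
Summing over $\nu$, we find that coordinate $k$ of the vector in the lemma has expected absolute value at most $2rK(2/\pi)^{r-1}$. Summing over $k$ completes the proof. □
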